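# Minimax Bounds for Lag-Only Factor Model Estimation in High-Dimensional Time Series with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Factor loading spaces are often estimated from the sample autocovariances at lags $1,\ldots,k_0$. We determine how much is lost by leaving out lag zero. The setting has $p$ series, $n$ observations, fixed $k_0$, and a fixed, known number of nondegenerate factors with strength $\lambda\in[1,p]$ and autocorrelation of order $\rho$. The noise is heteroskedastic Gaussian white noise, independent of the factors, with variances bounded above and below. Over all measurable functions of the lagged matrices, the minimax rate is that of a complete sample of size $\min(n,\,p+n\rho^2)$. The rate is attained by intersecting the left and right singular subspaces of the lag-one matrix, even when the factors are serially uncorrelated. When $n\rho^2\ll p\ll n$ and $\lambda\to\infty$, we obtain the exact constant: each lag is worth $2p$ observations. An example shows that a recent error bound for joint contemporaneous and lagged estimation is attained by its estimator, while a lag-only estimator converges polynomially faster.

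## 1. Introduction

Factor models reduce a large panel of time series to a few common components. Following Lam, Yao and Bathia (2011) and Lam and Yao (2012), consider
$$
y_t=Ax_t+\epsilon_t,\qquad t=1,\ldots,n, \tag{1.1}
$$
where $A$ is a $p\times r$ matrix with orthonormal columns, $x_t$ is a latent stationary process, and $\epsilon_t$ is white noise. The target is the column space of $A$. Let $\widehat\Sigma_y(k)$ be the sample autocovariance at lag $k$. The Lam–Yao estimator $\widehat A_M$ consists of the leading eigenvectors of $\widehat M=\sum_{k=1}^{k_0}\widehat\Sigma_y(k)\widehat\Sigma_y(k)^\top$.

Zhao and Chen (2026) bring in lag zero by applying the HeteroPCA algorithm of Zhang, Cai and Wu (2022) to $\widehat\Sigma_y(0)+\widehat M$. For factors with variance of order $p^{1-\delta_0}$ and autocovariances of order $p^{1-\delta}$, they bound the error of the resulting estimator $\widehat A_H$ by
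$$
O_p\big(\min\{p^{\delta},\,p^{1+\delta_0-\delta}\}\,n^{-1/2}\big). \tag{1.2}
$$
This is below the Lam–Yao bound $p^\delta n^{-1/2}$ when $2\delta>1+\delta_0$. As they note, the comparison is between two upper bounds. It leaves open whether lag zero carries information that the lagged matrices lack, and how much.

To answer this question, we call an estimator *lag-only* if it is a measurable function of $\widehat\Sigma_y(1),\ldots,\widehat\Sigma_y(k_0)$, and we prove a lower bound for the whole class. Write $\lambda$ for the order of the factor variance and $\lambda\rho$ for the order of the factor autocovariances. With independent Gaussian noise and the regularity conditions of Section 2, the lag-only minimax rate is
$$
\varphi=1\wedge\Big(\frac{p}{\lambda n_*}\Big)^{1/2},\qquad n_*=\min(n,\ p+n\rho^2). \tag{1.3}
$$
The term $n\rho^2$ reflects the means of the lagged matrices. The term $p$ reflects their sampling errors, whose distribution depends on the contemporaneous covariance.

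The best lag-only bounds known to us have order $\{p/(\lambda n\rho^2)\}^{1/2}$; see Lyu and Yuan (2025, Theorem 2) with zero weight on lag zero. Qiao et al. (2025) obtain this order for $\rho\asymp1$, using a weight matrix built from $\widehat\Sigma_y(0)$. The lower bounds of Zhang, Cai and Wu (2022) and Han et al. (2024) allow the estimator to use all the data, so they do not measure the cost of omitting a lag.

Two earlier observations are related to the term $p$. For $p\asymp n$, the phase transition of Li, Wang and Yao (2017, Theorem 2.1) involves the factor variance as well as its autocovariance. That result concerns singular values, not loadings. Efron (2009) and Zhou (2014) estimate row and column covariances from a single matrix-normal observation. A sample autocovariance matrix is not matrix normal, and our lower bound works with its exact distribution.

We make four contributions, all for fixed $r$ and $k_0$ and independent Gaussian noise. First, we prove a finite-sample bound on the Fisher information in the lagged matrices. Second, we establish (1.3) with an estimator that needs neither $\lambda$ nor $\rho$. Third, when $\varphi\to0$, $n\rho^2=o(n\wedge p)$, and $p/n$ tends to zero or infinity, we find the exact minimax constant. Fourth, we give a one-factor example with $\delta_0=0$ in which (1.2) is the true order of the error of $\widehat A_H$.

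Section 2 describes the model and the estimators, Section 3 states the bounds, Section 4 gives the example, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The operator $\Delta$ sets the diagonal of a matrix to zero. The projection onto the column space of $F$ is $P_F$, and $P_F^\perp=I-P_F$. We abbreviate $P=P_A$. The loss is
$$
d(\widehat A,A)=\|P_{\widehat A}-P\|_F .
$$

Let $Y$, $X$ and $\mathcal E$ be the matrices with rows $y_t^\top$, $x_t^\top$ and $\epsilon_t^\top$, and let $X_l$ be the $l$th column of $X$. Let $J_k$ be the $n\times n$ matrix with entries $(J_k)_{t't}=1\{t'=t+k\}$, and let $C_n=I-n^{-1}\mathbf 1\mathbf 1^\top$. Put
$$
S_k=C_nJ_kC_n,\qquad \widehat\Sigma_k=n^{-1}Y^\top S_kY,\qquad \mathcal K=\{\pm1,\ldots,\pm k_0\}.
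$$
Then $S_{-k}=S_k^\top$ and $\|S_k\|\le1$. For $k\geq0$ we have $\widehat\Sigma_k=(1-k/n)\widehat\Sigma_y(k)$, so either normalization defines the same lag-only class. Finally, $\Sigma_x(k)=\operatorname{Cov}(x_{t+k},x_t)$.

Limits are taken as $n,p\to\infty$, with $r$, $k_0$ and a constant $\kappa$ fixed. The parameters $\lambda\in[1,p]$ and $\rho\in[0,1]$ may vary with $(n,p)$. Unless stated otherwise, constants $c,C>0$ depend only on $(r,k_0,\kappa)$ and on the tuning constant $\tau_0$ below.

### 2.2 Models and Estimation Approach

**Condition 1.** $A^\top A=I_r$ and $\max_i\|e_i^\top A\|^2\le\kappa r/p$. The $\epsilon_t$ are i.i.d. $N(0,\Sigma_\epsilon)$ and independent of the factors, with $\Sigma_\epsilon=\operatorname{diag}(\omega_1^2,\ldots,\omega_p^2)$ and $\kappa^{-1}\le\omega_j^2\le1$.

**Condition 2.** The process $x_t$ is weakly stationary with mean zero, and $\lambda I\preceq\Sigma_x(0)\preceq\kappa\lambda I$. The covariance matrix of $(x_t^\top,\ldots,x_{t+2k_0}^\top)^\top$ is at least $\lambda I/\kappa$. Moreover, $\mathbb E\|\bar x\|^2\le\kappa\lambda/n$ and
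$$
\mathbb E\Big\|n^{-1}\sum_{t=1}^nx_{t+k}x_t^\top-\Sigma_x(k)\Big\|^2\le\kappa\lambda^2/n,\qquad 0\le k\le 2k_0 .
$$

**Condition 3.** $\|\Sigma_x(k)\|\le\lambda\rho$ for $1\le k\le k_0$, and $\sigma_r\{\Sigma_x(1)\}\ge\lambda\rho/\kappa$.

Let $\mathcal P$ be the class of models satisfying Conditions 1–3, where $\kappa$ exceeds a constant depending on $(r,k_0)$. The scaling of Zhao and Chen (2026) corresponds to $\lambda=p^{1-\delta_0}$ and $\rho=p^{\delta_0-\delta}$. The value $\rho=0$ is allowed.

Model (1.1) gives the exact decomposition
$$
\widehat\Sigma_k=A\Lambda_kA^\top+AH_{-k}^\top+H_kA^\top+N_k, \tag{2.1}
$$
where
$$
\Lambda_k=n^{-1}X^\top S_kX,\qquad H_k=n^{-1}\mathcal E^\top S_kX,\qquad N_k=n^{-1}\mathcal E^\top S_k\mathcal E .
$$
The two middle terms have mean zero and are usually treated as error, but both contain $A$. Apart from $N_1$, the columns of $\widehat\Sigma_1$ lie in the span of $(A,H_1)$, and its rows lie in the span of $(A,H_{-1})$. These two spaces meet in the loading space. We find the intersection by adding projections, a device familiar from Krzanowski (1979) and Feng et al. (2018).

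> **Algorithm 1 (Intersection estimator $\widehat A_I$).**
> 1. Set $\tau=\tau_0(\sqrt{p/n}+p/n)$.
> 2. Let $U$ and $V$ contain the left and right singular vectors of $\widehat\Sigma_1$ whose singular values exceed $\tau$.
> 3. Return the $r$ leading eigenvectors of $UU^\top+VV^\top$.

### 2.3 Extension to Several Lags

One least-squares step combines all $k_0$ lags.

> **Algorithm 2 (Refined estimator $\widehat A_R$).**
> 1. Set $\widetilde A=\widehat A_I$ and $\widetilde P^\perp=I-\widetilde A\widetilde A^\top$.
> 2. For $k\in\mathcal K$, compute $\widetilde H_k=\widetilde P^\perp\widehat\Sigma_k\widetilde A$ and $\widetilde N_k=\widetilde P^\perp\widehat\Sigma_k\widetilde P^\perp$.
> 3. Let $\widehat D$ minimize $\sum_{k=1}^{k_0}\|\widetilde N_k-D\widetilde H_{-k}^\top-\widetilde H_kD^\top\|_F^2$ over $D\in\mathbb R^{p\times r}$.
> 4. Return the $r$ left singular vectors of $\widetilde A+\widehat D$.

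Both estimators are lag-only, and neither uses a diagonal correction.

## 3. Theory

We begin with a single loading. Consider $y_t=Bx_t+\epsilon_t$ for an arbitrary $p\times r$ matrix $B$, with $r\le p$. Let $\mathcal F_j$ be generated by $X$ and the columns of $\mathcal E$ other than the $j$th. Given $\mathcal F_j$, the complete data have Fisher information $\|X_l\|^2/\omega_j^2$ about $B_{jl}$.

Let $\mathcal I_{jl}$ be the corresponding information in $(\widehat\Sigma_1,\ldots,\widehat\Sigma_{k_0})$. That is, working conditionally on $\mathcal F_j$, it is the second moment of the conditional expectation of the score given these matrices. Let $\Pi_j$ be the projection in $\mathbb R^n$ onto
$$
W_j=\operatorname{span}\{S_kv:\ k\in\mathcal K,\ v\text{ a column of }X\text{ or a column of }\mathcal E\text{ other than the }j\text{th}\}.
$$

**Theorem 1.** *Let the noise be as in Condition 1, with arbitrary loadings $B$ and an arbitrary factor process. There is a constant $C=C(k_0)$ such that, if $n\ge Cp$,*
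$$
\mathcal I_{jl}\le\omega_j^{-2}\big(\|\Pi_jX_l\|^2+C\|X_l\|^2/n\big).
$$

The leading term is the explained sum of squares when a factor is regressed on leads and lags of the factors and of the other noise series. Serial correlation explains a fraction of order $\rho^2$. When $p\ll n$, the $2k_0(p-1)$ noise regressors explain a further fraction of about $2k_0p/n$ by chance. The next two theorems show that this chance fit corresponds to usable information.

**Theorem 2.** *Let $\varphi$ be given by (1.3).*

*(i) There is $c>0$ such that*
$$
\liminf\ \inf_{\widehat A\ \text{lag-only}}\ \sup_{\mathcal P}\ \Pr\{d(\widehat A,A)\ge c\varphi\}\ge c .
$$

*(ii) If $\tau_0$ is fixed and exceeds a constant depending on $(r,k_0,\kappa)$, there is $C$ such that*
$$
\sup_{\mathcal P}\Pr\{d(\widehat A_I,A)>C\varphi\}\to0 .
$$

Thus $\widehat A_I$ is consistent whenever $\lambda\gg1+p/n$, even if every population autocovariance is zero. When $n\rho^2\ll p\le n$, its error bound is smaller than $\{p/(\lambda n\rho^2)\}^{1/2}$ by a factor of order $\{p/(n\rho^2)\}^{1/2}$.

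For $\lambda=p^{1-\delta_0}$ and $\rho=p^{\delta_0-\delta}$, the models used in part (i) satisfy the model conditions of Corollary 3 of Zhao and Chen (2026), including uniform $\psi$-mixing. The lower bound therefore also holds over their class.

For the exact constant, put $n_0=\min(n,2k_0p)$ and define the truncated risk
$$
\mathcal R_L(\widehat A)=\sup_{\mathcal P}\ \mathbb E\min\Big\{L,\ \frac{\lambda n_0}{2rp}\,d^2(\widehat A,A)\Big\}.
$$

**Theorem 3.** *Suppose that $\varphi\to0$ and $n\rho^2=o(n\wedge p)$. Choose $\tau_0$ as in Theorem 2, and fix $L>0$.*

*(i) The refined estimator satisfies*
$$
\mathcal R_L(\widehat A_R)\le n_0\Big(\frac1n+\frac1{2k_0p}\Big)+o(1).
$$

*(ii) If $p/n\to0$ or $p/n\to\infty$, then*
$$
\liminf\ \inf_{\widehat A\ \text{lag-only}}\mathcal R_L(\widehat A)\ge\frac{L}{L+4\pi^2}.
$$
*If $p/n\to\infty$, the same bound holds with the infimum taken over all estimators.*

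In both cases of part (ii), the upper and lower bounds tend to one as $n,p\to\infty$ and then $L\to\infty$. Under the hypotheses of the theorem, the lag-only minimax value of $d^2$ for $p\ll n$ is therefore $r/(k_0\lambda)$, which does not involve $n$. For $p\gg n$, a single lagged matrix attains the minimax constant of the complete data.

The upper bounds in Theorems 2 and 3 do not use incoherence of $A$. By rotation equivariance, they also hold for non-diagonal $\Sigma_\epsilon$ with eigenvalues in $[\kappa^{-1},1]$.

**Corollary 4.** *Suppose that $p/(\lambda n)\to0$. The minimax rate over $\mathcal P$ for unrestricted estimators is $\{p/(\lambda n)\}^{1/2}$, and HeteroPCA applied to $\widehat\Sigma_y(0)$ attains it. Admitting lag zero therefore improves the minimax rate by the factor*
$$
(n/n_*)^{1/2}=\max\{1,\ (p/n+\rho^2)^{-1/2}\},
$$
*which diverges if and only if $p/n\to0$ and $\rho\to0$.*

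In the scaling of Zhao and Chen (2026), the gain diverges exactly when $p=o(n)$ and $\delta>\delta_0$.

Comparing (1.2) with (1.3) also shows when their theorem certifies an improvement over every lag-only estimator. Since $\varphi^2\le p^{2\delta-\delta_0}/n$, the first term of (1.2) never does. The second does exactly when $n_*/n=o(p^{2\delta-2-\delta_0})$, that is, when
$$
4\delta>2+3\delta_0\qquad\text{and}\qquad n\gg p^{3+\delta_0-2\delta}.
$$

## 4. An Example

The next result gives the actual errors of the two existing estimators in a simple model.

**Proposition 5.** *Under Conditions 1–3, let $r=k_0=1$, $A=p^{-1/2}\mathbf 1$, $\Sigma_\epsilon=I$, $\lambda=p$ and $\rho=p^{-\delta}$, with $0\le\delta<1$. Suppose that $p+p^{2\delta}=o(n)$, and put $q=\min(p^\delta,p^{1-\delta})n^{-1/2}$. Compute $\widehat A_H$ with rank one and $T$ iterations, where $2^{-T}=O(q)$. Then, with probability tending to one,*
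$$
d(\widehat A_M,A)\asymp p^\delta n^{-1/2},\qquad d(\widehat A_H,A)\asymp q .
$$

Hence no sharper analysis of $\widehat A_H$ can improve (1.2) in this range. For instance, take $\delta=0.6$ and $n\asymp p^{1.3}$, which lies in the regime $2\delta>1+\delta_0$.

| Estimator | Lags used | Error rate |
|---|---|---|
| Lam–Yao, $\widehat A_M$ | 1 | $p^{-0.05}$ (exact order) |
| Joint HeteroPCA, $\widehat A_H$ | 0 and 1 | $p^{-0.25}$ (exact order) |
| Intersection, $\widehat A_I$ | 1 | $p^{-0.5}$ (lag-only minimax) |
| HeteroPCA on $\widehat\Sigma_y(0)$ | 0 | $p^{-0.65}$ (unrestricted minimax) |

The joint estimator does improve on the Lam–Yao estimator here, but a larger improvement is available without lag zero.

## 5. Discussion

Under Conditions 1–3, the lagged sample autocovariances are as informative about the loading space, in minimax rate, as $\min(n,p+n\rho^2)$ complete observations. The benefit of lag zero thus depends on the ratio $p/n$ as well as on the strength of serial correlation.

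Some questions remain open. Our upper bounds assume independent Gaussian noise and nondegenerate factor dynamics, which is more restrictive than the setting of Zhao and Chen (2026). We have not found the exact constant when $p\asymp n$ or when $n\rho^2$ is at least of order $n\wedge p$. A growing number of lags is also not covered.

## References

Corcuera, J. M. and Kohatsu-Higa, A. (2011). Statistical inference and Malliavin calculus. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* 3, 922–942.

Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166, 241–265.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

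Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52. arXiv:2006.02611.

Krzanowski, W. J. (1979). Between-groups comparison of principal components. *J. Amer. Statist. Assoc.* 74, 703–707.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40, 694–726.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.

Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45, 257–288.

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675, version of October 2026.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

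Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.

Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. arXiv:2610.00766.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42, 532–562.

# Supplementary Material

## S1. Proofs and Referenced Results

Write $\mathcal E=Z\Sigma_\epsilon^{1/2}$, where $Z$ has independent $N(0,I_n)$ columns $z_1,\ldots,z_p$. Put
$$
s=\sqrt{\lambda p/n},\qquad \nu=C_0(\sqrt{p/n}+p/n),
$$
where $C_0$ is a large absolute constant. Since $S_k-J_k$ has rank and norm at most two,
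$$
\operatorname{tr}S_k=O(1),\qquad \operatorname{tr}(S_k^\top S_m)=n1\{k=m\}+O(1),\qquad k,m\in\mathcal K. \tag{S.1}
$$
All stochastic orders hold along every sequence of models in $\mathcal P$, and hence uniformly. For matrices they refer to the spectral norm. The cited results (R1)–(R3) are stated in Section S1.6.

### S1.1 Proof of Theorem 1

**Step 1: reduction to one series.** Fix $B$, condition on $\mathcal F_j$, and write $z=z_j$, $\Pi=\Pi_j$ and $Q_k=S_k+S_k^\top$. The $j$th column of $Y$ is $Y_j=\mu+\omega_jz$, with $\mu$ in the column space of $X$. The score for $B_{jl}$ is $X_l^\top z/\omega_j$.

The matrices $n\widehat\Sigma_k$, $k\in\mathcal K$, have three kinds of entries.

- Entries outside row and column $j$ are $\mathcal F_j$-measurable.
- The other off-diagonal entries have the form $Y_j^\top S_kY_i$ with $i\ne j$ and $k\in\mathcal K$. Here $S_kY_i\in W_j$.
- The $(j,j)$ entry is $Y_j^\top Q_kY_j/2$. Here $Q_k\mu\in W_j$.

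At the given $B$, the lagged matrices are therefore functions of
$$
\mathcal T=(\Pi z,\ z^\top Q_1z,\ldots,z^\top Q_{k_0}z).
$$
Let $v=\Pi^\perp X_l$ and $g=\mathbb E(v^\top z\mid\mathcal T)$. Then $\mathbb E(X_l^\top z\mid\mathcal T)=X_l^\top\Pi z+g$. The two summands are orthogonal, because $\Pi z$ is $\mathcal T$-measurable and independent of $v^\top z$. Hence
$$
\omega_j^2\mathcal I_{jl}\le\|\Pi X_l\|^2+\mathbb Eg^2,
$$
and it remains to prove that $\mathbb Eg^2\le C\|v\|^2/n$.

**Step 2: an inverse moment.** Let $G=\Pi^\perp[Q_1z,\ldots,Q_{k_0}z]$ and $\varsigma=\sigma_{k_0}(G)$. We claim that
$$
\mathbb E\varsigma^{-8}\le Cn^{-4}. \tag{S.2}
$$
For $b\in\mathbb R^{k_0}$, put $Q(b)=\sum_kb_kQ_k$. If $\|b\|=1$, then $\|Q(b)\|^2\le4k_0$, and $\|Q(b)\|_F^2=2n+O(1)$ by (S.1).

The assumption $n\ge Cp$ ensures that $n$ is large and that $\dim W_j\le4k_0p\le n/(8k_0)$. Thus $\|\Pi^\perp Q(b)\|_F^2\ge n$. It follows that $\Pi^\perp Q(b)$ has at least $m=\lceil n/(8k_0)\rceil$ squared singular values of size at least $1/2$. We may assume that $m\ge2k_0+10$.

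Put $t_0=(64ek_0)^{-1/2}$. The bound $\Pr(\chi_m^2\le um)\le(eu)^{m/2}$ gives, for $t\le t_0$,
$$
\Pr(\|Gb\|\le2t\sqrt n)\le\Pr(\chi_m^2\le8t^2n)\le(t/t_0)^{2k_0+10}.
$$
Take a $t^2$-net of the unit sphere with at most $(3/t^2)^{k_0}$ points. If $\varsigma\le t\sqrt n$ and $\|G\|\le\sqrt n/t$, some point $b$ of the net has $\|Gb\|\le2t\sqrt n$. Since $\|G\|\le2\sqrt{k_0}\|z\|$, Markov's inequality gives $\Pr(\|G\|>\sqrt n/t)\le Ct^{10}$. Therefore $\Pr(\varsigma\le t\sqrt n)\le Ct^{10}$, which proves (S.2).

**Step 3: integration by parts.** We represent the conditional score through a Gaussian divergence, as is done in Malliavin calculus (see Corcuera and Kohatsu-Higa, 2011). For $\eta>0$, define
$$
R=(G^\top G+\eta I)^{-1},\qquad b=RG^\top v,\qquad w_\eta=Gb .
$$
The vector field $w_\eta$ is smooth, with derivatives of polynomial growth. It satisfies $\|w_\eta\|\le\|v\|$ and converges pointwise to $w_0=P_Gv$ as $\eta\to0$.

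The vector $v-w_0$ is orthogonal to $W_j$ and to every $Q_kz$, so the derivative of $\mathcal T$ in this direction vanishes. For smooth, compactly supported $f$, (R1) and dominated convergence give
$$
\mathbb E\{f(\mathcal T)v^\top z\}
=\mathbb E\langle\nabla(f\circ\mathcal T),v\rangle
=\mathbb E\langle\nabla(f\circ\mathcal T),w_0\rangle
=\lim_{\eta\to0}\mathbb E\{f(\mathcal T)\,\partial^*w_\eta\}.
$$
Such $f$ are dense in $L^2$ of the law of $\mathcal T$. Using (R1) again,
$$
\mathbb Eg^2\le\sup_\eta\big(\mathbb E\|w_\eta\|^2+\mathbb E\|\nabla w_\eta\|_F^2\big).
$$

With a dot denoting a directional derivative,
$$
\dot w_\eta=(I-GRG^\top)\dot Gb+GR\,\dot G^\top(v-w_\eta).
$$
We have $\|I-GRG^\top\|\le1$, $\|GR\|\le\varsigma^{-1}$ and $\|b\|\le\varsigma^{-2}\|G^\top v\|$. The map $\dot z\mapsto\dot Gb$ is the matrix $\Pi^\perp Q(b)$, whose Frobenius norm is at most $C\sqrt n\|b\|$. The map $\dot z\mapsto\dot G^\top(v-w_\eta)$ has $k_0$ rows, each of norm at most $2\|v\|$. Consequently,
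$$
\|w_\eta\|\le\frac{\|G^\top v\|}{\varsigma},\qquad
\|\nabla w_\eta\|_F\le\frac{C\sqrt n\,\|G^\top v\|}{\varsigma^2}+\frac{C\|v\|}{\varsigma}.
$$
The entries of $G^\top v$ are centered Gaussian with variance at most $4\|v\|^2$. The Cauchy–Schwarz inequality and (S.2) now give $\mathbb Eg^2\le C\|v\|^2/n$. ∎

### S1.2 Proof of Theorem 2

The proof uses Lemmas 1 and 2, which follow it.

**Part (i), Step 1: the models.** Take $\Sigma_\epsilon=I$. Let $A_0$ have orthonormal columns that are constant on disjoint sets of $\lfloor p/r\rfloor$ coordinates and zero elsewhere. For $\alpha\le1/10$, set $h=\alpha/\sqrt{pr}$ and $B=A_0+\Theta$. The entries of $\Theta$ have independent prior densities
$$
\varpi(\vartheta)=h^{-1}\cos^2\{\pi\vartheta/(2h)\},\qquad|\vartheta|\le h .
$$
Thus $\|\Theta\|_F\le\alpha$. Let $y_t=Bx_t+\epsilon_t$, with
$$
x_{tl}=\sqrt{\lambda'}\big(\sqrt{1-\rho_l}\,\zeta_{tl}+\sqrt{\rho_l}\,\xi_{tl}\big),\qquad
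\lambda'=\frac{\lambda}{(1-\alpha)^2},\qquad\rho_l=\frac{\rho}{2l}.
$$
Here the $\zeta_{tl}$ are independent random signs. The $(\xi_{tl})_t$ are independent stationary symmetric Markov chains on $\{\pm1\}$ with autocorrelation $2^{-k}$, independent of $\zeta$.

This is model (1.1) with loadings $A=B(B^\top B)^{-1/2}$ and factors $(B^\top B)^{1/2}x_t$. The singular values of $B$ lie in $[1-\alpha,1+\alpha]$, and its rows have norm $O(p^{-1/2})$. The process $x_t/\sqrt\lambda$ is bounded and geometrically mixing, with
$$
\Sigma_x(0)=\lambda'I,\qquad \Sigma_x(k)=\lambda'2^{-k}\operatorname{diag}(\rho_l)\quad(k\ge1).
$$
Every finite block of $x_t$ has covariance at least $\lambda'I/2$. Conditions 1–3 follow for large $\kappa$.

The observations form a hidden Markov process with $\psi(k)\le(1+2^{-k})^r-1$ and uniformly bounded coordinatewise fourth moments. If $\rho>0$ and $\alpha$ is small, the nonzero eigenvalues of the population version of $\widehat M$ are distinct. This verifies the remark on the conditions of Zhao and Chen (2026).

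**Step 2: one coordinate.** Suppose that $\bar{\mathcal I}$ is deterministic and that $\sup_B\mathcal I_{jl}\le\bar{\mathcal I}$ on an $\mathcal F_j$-measurable event whose probability tends to one, uniformly in $(j,l)$. On this event, condition on $\mathcal F_j$ and on all entries of $\Theta$ except $\vartheta=\Theta_{jl}$.

Let $\widehat\vartheta$ be a bounded lag-only estimator with mean $m(\vartheta)$. Then $m'(\vartheta)^2\le\bar{\mathcal I}\operatorname{Var}_\vartheta(\widehat\vartheta)$. Since $\int\varpi'^2/\varpi=\pi^2/h^2$, the van Trees argument (Gill and Levit, 1995) gives
$$
1=\int\varpi\,m'+\int\varpi'\,(m-\vartheta)
\le\big(\bar{\mathcal I}+\pi^2/h^2\big)^{1/2}\Big\{\int\varpi\,\mathbb E_\vartheta(\widehat\vartheta-\vartheta)^2\Big\}^{1/2}.
$$
Summing over $(j,l)$, every bounded lag-only $\widehat\Theta$ has Bayes risk
$$
\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge\frac{\{1-o(1)\}\alpha^2}{\bar{\mathcal I}h^2+\pi^2}.
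$$

**Step 3: the loading space.** Given a lag-only $\widehat A$, obtain $\widehat\Theta$ by clipping the entries of $P_{A_0}^\perp P_{\widehat A}A_0$ to $[-h,h]$. We have
$$
\|P_{A_0}^\perp(P_{\widehat A}-P_B)A_0\|_F\le d/\sqrt2,\qquad
\|P_{A_0}^\perp P_BA_0-P_{A_0}^\perp\Theta\|_F\le C\alpha^2 .
$$
The first bound uses the symmetry of $P_{\widehat A}-P_B$. The second uses $P_{A_0}^\perp P_BA_0=P_{A_0}^\perp\Theta(B^\top B)^{-1}B^\top A_0$. Therefore
$$
\|\widehat\Theta-\Theta\|_F\le\min(2\alpha,d/\sqrt2)+C\alpha^2+\|A_0^\top\Theta\|_F .
$$
Under the prior, $\mathbb E\|A_0^\top\Theta\|_F^2\le r\alpha^2/p$. Minkowski's inequality yields
$$
\{\mathbb E\min(d^2,8\alpha^2)\}^{1/2}\ge\sqrt2\,\alpha\big\{(\bar{\mathcal I}h^2+\pi^2)^{-1/2}-C\alpha-o(1)\big\}. \tag{S.3}
$$
The same inequality holds for unrestricted estimators if $\bar{\mathcal I}$ bounds the complete-data information $\|X_l\|^2=\{1+o_p(1)\}n\lambda'$.

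We may take $\bar{\mathcal I}=C\lambda n_*$. For $p\le c_0n$, with $c_0$ small, this follows from Theorem 1 and Lemma 2, whose bounds do not depend on $B$. For $p>c_0n$ it follows from $\mathcal I_{jl}\le\|X_l\|^2$.

Choose $\alpha=c\varphi$ with $c$ small. Then $\bar{\mathcal I}h^2\le1$, and the expression in braces on the right of (S.3) is eventually at least $1/4$. Thus $\mathbb E\min(d^2,8\alpha^2)\ge\alpha^2/8$, which gives $\Pr(d\ge\alpha/4)\ge1/128$. This proves (i).

**Part (ii).** Work on the events of Lemma 1, and assume $\tau\ge\nu$. By construction, $\|P_U^\perp\widehat\Sigma_1\|\le\tau$. From (2.1),
$$
\widehat\Sigma_1P^\perp=A(P^\perp H_{-1})^\top+N_1P^\perp .
$$
Since $\sigma_r(P^\perp H_{-1})\ge cs$,
$$
\|P_U^\perp A\|\le C\tau/s\le C\big[p/\{\lambda(n\wedge p)\}\big]^{1/2}.
$$

If $n\rho^2>p$, then $\tau\le Cs$, and $\sigma_r(\Lambda_1)\ge\lambda\rho/(2\kappa)$ with probability tending to one. In this case $\|\widehat\Sigma_1A-A\Lambda_1\|\le Cs$ gives the further bound
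$$
\|P_U^\perp A\|\le Cs/(\lambda\rho)=C\{p/(\lambda n\rho^2)\}^{1/2}.
$$
In all cases, $\|P_U^\perp A\|\le C\varphi$. Transposing gives $\|P_V^\perp A\|\le C\varphi$.

We next show that $U$ and $V$ share no other direction. Let $F_\pm=P^\perp H_{\pm1}$. By (2.1), $\|P_{[A,F_+]}^\perp\widehat\Sigma_1\|\le\nu$. All retained singular values exceed $\tau$, so $\|P_{[A,F_+]}^\perp U\|\le\nu/\tau$. For a unit vector $u$ orthogonal to $A$, it follows that
$$
\|U^\top u\|\le\|P_{F_+}u\|+\nu/\tau,\qquad\text{and likewise}\qquad\|V^\top u\|\le\|P_{F_-}u\|+\nu/\tau .
$$
Put $\Phi=P_U^\perp+P_V^\perp$. Lemma 1(d) gives $u^\top\Phi u\ge2\gamma-6\nu/\tau$, which is at least $\gamma$ once $\tau_0\ge6C_0/\gamma$.

By the Courant–Fischer theorem, the $(r+1)$th smallest eigenvalue of $\Phi$ is at least $\gamma$. Since $\widehat A_I$ contains the eigenvectors for the $r$ smallest eigenvalues, $\Phi\succeq\gamma P_{\widehat A_I}^\perp$. Hence
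$$
\gamma\|P_{\widehat A_I}^\perp A\|^2\le\|A^\top\Phi A\|\le C\varphi^2 .
$$
Since $d^2=2\|P_{\widehat A_I}^\perp A\|_F^2$, this proves (ii). ∎

**Lemma 1.** *Under Conditions 1–3, the following statements hold.*

*(a) Let $S$ be a product of at most three matrices $S_k$ with $|k|\le k_0$, whose indices sum to $m$, where $|m|\le2k_0$. Then $n^{-1}X^\top SX=\Sigma_x(m)+O_p(\lambda n^{-1/2})$.*

*(b) For deterministic $S$ with $\|S\|\le1$, with probability at least $1-2e^{-p}$,*
$$
\|Z^\top SZ-(\operatorname{tr}S)I\|\le C(\sqrt{np}+p),
$$
*where $C$ is absolute. In particular, with probability tending to one, $\max_{k\in\mathcal K}\|N_k\|\le\nu$ and $\|N_0-(1-1/n)\Sigma_\epsilon\|\le\nu$.*

*(c) For $|k|,|m|\le k_0$,*
$$
A^\top H_k=o_p(s),\qquad H_k^\top H_m=n^{-1}(\operatorname{tr}\Sigma_\epsilon)\Sigma_x(m-k)+o_p(s^2).
$$
*With probability tending to one, the $2k_0r$ singular values of $H=[H_k]_{k\in\mathcal K}$, and those of $P^\perp H$, lie in $[cs,Cs]$.*

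*(d) If $[F_1,F_2]$ has full column rank and singular values in $[cs,Cs]$, then $P_{F_1}+P_{F_2}\preceq(2-2\gamma)I$, where $\gamma=c^2/(2C^2)$.*

*Proof.* (a) Each centering subtracts a mean of order $O_p(\sqrt{\lambda/n})$, and composing shifts alters only $O(1)$ boundary rows. Thus $\|SX-J_mX\|=O_p(\sqrt\lambda)$. The claim follows from $\|X\|=O_p(\sqrt{n\lambda})$ and Condition 2.

(b) For unit vectors $u,u'$, the variable $u^\top Z^\top SZu'$ is a Gaussian quadratic form. Its matrix has spectral norm at most $1$ and Frobenius norm at most $\sqrt n$. Apply (R2) with a union bound over two $1/4$-nets of size at most $9^p$. The bounds on $N_k$ follow from (S.1) and $\operatorname{tr}S_0=n-1$.

(c) Given $X$, the rows of $[H_k]_{|k|\le k_0}$ are independent centered Gaussian vectors. The $i$th has covariance blocks $\omega_i^2n^{-2}X^\top S_k^\top S_mX$. Chebyshev's inequality and (a) give the formula for $H_k^\top H_m$, as well as $A^\top H_k=O_p(\sqrt{\lambda/n})$. The block matrix $[\Sigma_x(m-k)]_{k,m\in\mathcal K}$ is the covariance of $(x_{t-k})_{k\in\mathcal K}$. Its eigenvalues are of order $\lambda$ by Condition 2.

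(d) Unit vectors $u_i$ in the column spaces of $F_i$ satisfy $\|u_1-u_2\|^2\ge2c^2/C^2$. Hence $\|P_{F_1}P_{F_2}\|\le1-2\gamma$. Now use $\|P_{F_1}+P_{F_2}\|\le1+\|P_{F_1}P_{F_2}\|$. ∎

**Lemma 2.** *Under Conditions 1–3, there is $c_0>0$ such that, if $p\le c_0n$, then with probability tending to one,*
$$
\|\Pi_jX_l\|^2\le\{1+C\sqrt{p/n}+o_p(1)\}\,2k_0p\,\Sigma_x(0)_{ll}+C\lambda n\rho^2+O_p(\lambda).
$$
*The distribution of the left side does not depend on $j$.*

*Proof.* The last statement follows from exchangeability of the $z_i$. Let $Z_{-j}$ be $Z$ without its $j$th column, and put $\Omega=n^{-1/2}[S_kZ_{-j}]_{k\in\mathcal K}$. Let $F$ be an orthonormal basis for the columns of $[S_kX]_{k\in\mathcal K}$. The columns of $[\Omega,F]$ span $W_j$. The inequalities below hold with probability tending to one.

Lemma 1(b) and (S.1) give $\|\Omega^\top\Omega-I\|\le C\sqrt{p/n}$. Given $X$, the quantity $n\|F^\top\Omega\|_F^2$ is a sum of $p-1$ independent variables with bounded second moments, so it is at most $Cp$. The Gram matrix of $[\Omega,F]$ is therefore within $C\sqrt{p/n}$ of the identity. For small $c_0$,
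$$
\|\Pi_jX_l\|^2\le(1+C\sqrt{p/n})\big(\|\Omega^\top X_l\|^2+\|F^\top X_l\|^2\big).
$$

Given $X$, each $\|Z_{-j}^\top S_k^\top X_l\|^2$ is distributed as $\|S_k^\top X_l\|^2\chi_{p-1}^2$. Hence
$$
\|\Omega^\top X_l\|^2\le\{1+o_p(1)\}\,2k_0p\,\Sigma_x(0)_{ll}.
$$
By Lemma 1(a) and Condition 2, the Gram matrix of $[S_kX]_{k\in\mathcal K}$ is at least $cn\lambda I$. Lemma 1(a) and Condition 3 then give
$$
\|F^\top X_l\|^2\le\frac{C}{n\lambda}\sum_{k\in\mathcal K}\|X^\top S_k^\top X_l\|^2\le C\lambda n\rho^2+O_p(\lambda).\qquad∎
$$

### S1.3 Proof of Theorem 3

**Part (i), Step 1: linearization.** The hypotheses imply
$$
\varphi^2\asymp(1+p/n)/\lambda,\qquad\nu\asymp s\varphi,\qquad(\rho+n^{-1/2})\sqrt{1+n/p}\to0 .
$$
By Lemma 1(a), the last relation gives $\varphi\|\Lambda_k\|=o_p(s)$ for $k\in\mathcal K$.

The output space of Algorithm 2 does not depend on the basis chosen for $\widetilde A$. By Theorem 2, we may therefore assume that $\widetilde A-A=O_p(\varphi)$. Put $D_0=\widetilde P^\perp A=O_p(\varphi)$. Substituting (2.1) and using Lemma 1,
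$$
\widetilde H_k=H_k+o_p(s),\qquad
\widetilde N_k=D_0\widetilde H_{-k}^\top+\widetilde H_kD_0^\top+\widetilde P^\perp N_k\widetilde P^\perp+o_p(s\varphi).
$$
The normal equations are $\mathcal L(\widehat D)=\sum_{k\in\mathcal K}\widetilde N_k\widetilde H_{-k}$, where
$$
\mathcal L(D)=\sum_{k\in\mathcal K}\big(D\widetilde H_{-k}^\top+\widetilde H_kD^\top\big)\widetilde H_{-k}.
$$
With $\Xi=\sum_{k\in\mathcal K}N_kH_{-k}=O_p(s^2\varphi)$, we obtain
$$
\mathcal L(\widehat D-D_0)=P^\perp\Xi+o_p(s^2\varphi). \tag{S.4}
$$

Next, $\langle D,\mathcal L(D)\rangle\ge\|D\widetilde H_{-1}^\top+\widetilde H_1D^\top\|_F^2$. Multiply the matrix inside the norm on the left by $P_{\widetilde H_1}^\perp$, and its transpose by $P_{\widetilde H_{-1}}^\perp$. Lemma 1(c) and (d) show that, with probability tending to one, every $D$ satisfies
$$
\langle D,\mathcal L(D)\rangle\ge cs^2\big(\|P_{\widetilde H_1}^\perp D\|_F^2+\|P_{\widetilde H_{-1}}^\perp D\|_F^2\big)\ge c's^2\|D\|_F^2 . \tag{S.5}
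$$

**Step 2: near orthogonality.** We claim that
$$
H^\top\Xi=o_p(s^3\varphi). \tag{S.6}
$$
Let $\Psi=Z\Sigma_\epsilon Z^\top$, let $k\in\mathcal K$, and let $a,b\in\mathbb R^n$ be fixed unit vectors. Let $\Pi_0$ project onto their span. The vectors $u=\Sigma_\epsilon Z^\top a$ and $u'=\Sigma_\epsilon Z^\top b$ are functions of $\Pi_0Z$ and have norm $O_p(\sqrt p)$. Moreover,
$$
\Psi a=\Pi_0Zu+\Pi_0^\perp Zu,\qquad \Pi_0Zu=(\operatorname{tr}\Sigma_\epsilon)a+O_p(\sqrt p),
$$
and similarly for $b$.

Expand $a^\top\Psi S_k\Psi b$ accordingly and condition on $\Pi_0Z$. The two cross terms are centered Gaussian, with standard deviation $O_p(p^{3/2})$. The term quadratic in $\Pi_0^\perp Z$ has mean $u^\top u'\operatorname{tr}(\Pi_0^\perp S_k)=O_p(p)$ and standard deviation $O_p(p\sqrt n)$. Thus
$$
a^\top\Psi S_k\Psi b=(\operatorname{tr}\Sigma_\epsilon)^2a^\top S_kb+O_p(p^{3/2}+p\sqrt n).
$$

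Apply this conditionally on $X$ to the columns of $S_mX$ and $S_{-k}X$, for $m\in\mathcal K$. These columns have norm $O_p(\sqrt{n\lambda})$. Since $\rho\to0$, Lemma 1(a) gives $X^\top S_{-m}S_kS_{-k}X=o_p(n\lambda)$. Therefore
$$
H_m^\top N_kH_{-k}=n^{-3}X^\top S_{-m}\Psi S_k\Psi S_{-k}X=o_p\{\lambda n^{-2}(p^2+p^{3/2}\sqrt n)\}.
$$
The last order is $o_p(s^2\nu)$, which proves (S.6).

Let $\Gamma=2k_0n^{-1}(\operatorname{tr}\Sigma_\epsilon)\Sigma_x(0)$. By Lemma 1(c), $\sum_{k\in\mathcal K}\widetilde H_k^\top\widetilde H_k=\Gamma+o_p(s^2)$. Together with (S.6), this gives $\mathcal L(P^\perp\Xi\Gamma^{-1})=P^\perp\Xi+o_p(s^2\varphi)$. By (S.4) and (S.5),
$$
\widehat D=D_0+P^\perp\Xi\Gamma^{-1}+o_p(\varphi).
$$
Since $A=\widetilde A\widetilde A^\top A+D_0$, we have
$$
P^\perp(\widetilde A+D_0)=P^\perp\widetilde A(I-\widetilde A^\top A)=O_p(\varphi^2).
$$
The singular values of $\widetilde A+\widehat D$ are $1+o_p(1)$, so
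$$
d^2(\widehat A_R,A)\le2\|\Xi\Gamma^{-1}\|_F^2+o_p(\varphi^2). \tag{S.7}
$$

**Step 3: the second moment.** Fix $w\in\mathbb R^r$, condition on $X$, and put $v=Xw$. Then
$$
(\Xi w)_i=n^{-2}\omega_i\,z_i^\top\sum_{j=1}^p\omega_j^2f(z_j),\qquad f(z)=\sum_{k\in\mathcal K}S_kzz^\top S_{-k}v .
$$
We have $\|\mathbb Ef(z)\|\le2k_0\|v\|$. Wick's formula and (S.1) give
$$
\mathbb E\|f(z)\|^2=\sum_{k,m\in\mathcal K}\operatorname{tr}(S_k^\top S_m)\langle S_{-k}v,S_{-m}v\rangle+O(\|v\|^2)\le(2k_0n+C)\|v\|^2 .
$$
By independence,
$$
\mathbb E\Big\{z_i^\top\sum_{j\ne i}\omega_j^2f(z_j)\Big\}^2\le\big\{(2k_0n+C)\operatorname{tr}\Sigma_\epsilon^2+4k_0^2(\operatorname{tr}\Sigma_\epsilon)^2\big\}\|v\|^2 .
$$
The term $j=i$ has second moment $O(n\|v\|^2)$, because $\mathbb E(z^\top S_kz)^4=O(n^2)$. It is negligible relative to the preceding bound.

Now sum over $i$, use $\mathbb E\|Xw\|^2=nw^\top\Sigma_x(0)w$, and let $w$ run over the columns of $\Gamma^{-1}$. This yields
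$$
\mathbb E\|\Xi\Gamma^{-1}\|_F^2
\le\{1+o(1)\}\Big(\frac{\operatorname{tr}\Sigma_\epsilon^2}{2k_0\operatorname{tr}\Sigma_\epsilon}+\frac{\operatorname{tr}\Sigma_\epsilon}{n}\Big)\operatorname{tr}\{\Sigma_x(0)^{-1}\}
\le\{1+o(1)\}\frac{rp}{\lambda}\Big(\frac1{2k_0p}+\frac1n\Big).
$$
After normalization and truncation at $L$, the remainder in (S.7) contributes $o(1)$. This proves (i).

**Part (ii).** Use the models of Section S1.2 with $h^2=L/(4\lambda n_0)$. Then $\alpha\to0$, $\lambda'/\lambda\to1$, and $8\alpha^2\lambda n_0/(2rp)=L$.

For every fixed $\eta>0$, we may take $\bar{\mathcal I}=(1+\eta)\lambda n_0$ in (S.3). If $p/n\to0$, this follows from Theorem 1, Lemma 2 and $n\rho^2=o(p)$. If $p/n\to\infty$, it follows from the complete-data information, and so applies to all estimators. Squaring (S.3) gives
$$
\liminf\inf_{\widehat A}\mathcal R_L(\widehat A)\ge\frac{L/4}{(1+\eta)L/4+\pi^2}.
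$$
Letting $\eta\to0$ completes the proof. ∎

### S1.4 Proof of Corollary 4

The lower bound is (S.3) for unrestricted estimators, with $\bar{\mathcal I}=2\lambda n$ and $\alpha=c\{p/(\lambda n)\}^{1/2}$.

For the upper bound, (2.1) and Lemma 1 give
$$
\|\Delta(\widehat\Sigma_0-A\Lambda_0A^\top)\|=O_p(s+\nu)=O_p(s),
$$
and the eigenvalues of $\Lambda_0$ are of order $\lambda$. Apply (R3) with $2^{-T}\le s/\lambda=\{p/(\lambda n)\}^{1/2}$. Finally, $p/(\lambda n_*)\le1$ eventually, so the ratio of the two rates is $(n/n_*)^{1/2}$. ∎

### S1.5 Proof of Proposition 5

Write $a=A$ and $\theta=p^{1-\delta}$. Then $\theta\to\infty$, $s=p/\sqrt n=o(\theta)$, and $\nu=o(s)$. We absorb the factor $n/(n-1)$ relating $\widehat\Sigma_y(1)$ to $\widehat\Sigma_1$ into the terms of (2.1). By Lemma 1, with probability tending to one, $|\Lambda_1|\asymp\theta$, $\Lambda_0\asymp p$ and $\|P^\perp H_1\|\asymp s$.

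Put $F=\Lambda_1(aH_1^\top+H_1a^\top)$ and $g=\Lambda_0+\Lambda_1^2$. Expanding (2.1) gives
$$
\widehat M=\Lambda_1^2aa^\top+F+o_p(\theta s),\qquad
\widehat\Sigma_0+\widehat M=gaa^\top+(1-1/n)I+F+o_p(\theta s).
$$
Here $\|F\|\asymp\|P^\perp Fa\|\asymp\theta s$ and $\theta s/g\asymp q\to0$.

Consider any symmetric matrix $\beta aa^\top+F+o_p(\theta s)$ with $\beta\gg\theta s$. Its leading eigenpair $(\mu,u)$ satisfies $\mu/\beta=1+o_p(1)$ and, with a suitable sign, $u=a+o_p(1)$. The eigenvalue equation gives $\mu P^\perp u=P^\perp Fa+o_p(\theta s)$. Hence
$$
d(u,a)\asymp\theta s/\beta . \tag{S.8}
$$
Taking $\beta=\Lambda_1^2$ proves the claim for $\widehat A_M$.

HeteroPCA starts from a zero diagonal and repeatedly replaces the diagonal by that of the best rank-one approximation. Its iterates have the form $gaa^\top+F'+D^{(i)}$, where $D^{(i)}$ is diagonal, $\|D^{(0)}\|=g/p$, and
$$
F'=\Delta(\widehat\Sigma_0+\widehat M-gaa^\top)=F+o_p(\theta s).
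$$
The last equality uses $\max_j|F_{jj}|=O_p(\theta s/\sqrt p)$.

Let $b_i=\|F'\|+\|D^{(i)}\|$. If $b_i\le g/10$, the dominant eigenpair $(\mu,u)$ of the $i$th iterate has $|\mu-g|\le b_i$ and $\|u-a\|\le Cb_i/g$. Since $a_j=p^{-1/2}$,
$$
\|D^{(i+1)}\|=\max_j|\mu u_j^2-ga_j^2|\le C(p^{-1/2}+b_i/g)\,b_i .
$$
Put $\chi=C(p^{-1/2}+2b_0/g)=o_p(1)$. When $\chi\le1/2$ and $2b_0\le g/10$, induction gives $b_i\le2b_0$ for all $i$, and
$$
\|D^{(T)}\|\le2\chi\|F'\|+2^{-T}g/p=o_p(\theta s).
$$
Now (S.8) with $\beta=g$ gives $d(\widehat A_H,A)\asymp q$. ∎

### S1.6 Referenced Theorems and Lemmas

**(R1) Gaussian integration by parts** (Nualart, 2006, Section 1.3). Let $z\sim N(0,I_n)$. Let $f:\mathbb R^n\to\mathbb R$ and $w:\mathbb R^n\to\mathbb R^n$ be smooth, with all derivatives of polynomial growth. Put $\partial^*w=z^\top w-\operatorname{div}w$. Then
$$
\mathbb E\langle\nabla f,w\rangle=\mathbb E(f\,\partial^*w),\qquad
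\mathbb E(\partial^*w)^2\le\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2 .
$$

**(R2) Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). There is an absolute $c>0$ such that, for a standard Gaussian vector $z$, a square matrix $Q$ and $t>0$,
$$
\Pr(|z^\top Qz-\operatorname{tr}Q|>t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.
$$

**(R3) Robust $\sin\Theta$ theorem** (Zhang, Cai and Wu, 2022, Theorem 7, diagonal case). Let $M$ be positive semidefinite of rank $r$, with orthonormal eigenvectors $A$, and let $F$ be symmetric. There is an absolute $c>0$ such that, if
$$
\max_i\|e_i^\top A\|^2\,\|M\|\le c\,\sigma_r(M)\qquad\text{and}\qquad\|\Delta(F)\|\le c\,\sigma_r(M),
$$
then $T$ iterations of HeteroPCA on $M+F$ return $\widehat A$ with
$$
\|P^\perp\widehat A\|\le4\|\Delta(F)\|/\sigma_r(M)+2^{-(T+3)} .
$$
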